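# True Principal Component Projection with √k Ridge Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for principal component projection (PCP) have a cost independent of the number $k$ of top components. Without an eigengap, however, they do not project: eigenvectors within a factor $1\pm\gamma$ of the threshold receive fractional weights. Known methods for applying an actual orthogonal projector have worst-case cost linear in $k$.

We show that the correct dependency is $\sqrt k$. We apply an orthogonal projector onto an approximate principal subspace using $\widetilde O(\sqrt k/\gamma)$ calls of ridge regression, for every spectrum. We also prove that $\widetilde\Omega(\min\{k,\sqrt{k/\gamma}\})$ calls are necessary for all adaptive randomized algorithms with inexact oracles. For constant $\gamma$, our bounds determine the trade-off between preprocessing and projection cost up to logarithmic factors.

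## 1 Introduction

Principal component analysis (PCA) replaces the ambient space of a data matrix $A$ by a subspace that carries its large singular values. Most downstream tasks use this subspace in one of two ways:

> PCP: project a vector onto the subspace.
>
> PCR (principal component regression): solve least squares inside the subspace.

Computing a basis of a $k$-dimensional principal subspace takes a number of matrix-vector products linear in $k$ [2, 18], and this is unavoidable [23]. Frostig *et al.* [12] asked whether one can project without a basis. They showed that one can, if $A^\top A$ has no eigenvalue within a factor $1\pm\gamma$ of the threshold $\lambda$. Allen-Zhu and Li [3] improved the cost to $\widetilde O(1/\gamma)$ calls of ridge regression.

Real spectra seldom have such an eigengap, so [3] also relaxed the problem. An eigenvector with eigenvalue in the *window* $(1\pm\gamma)\lambda$ may be multiplied by any number in $[0,1]$. We call the resulting operator a *soft projector*. The later algorithms of [16, 19] also compute soft projectors.

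### 1.1 True Projection Without an Eigengap

A soft projector gives up the defining property of a projection. Applying it twice can change the answer by a quarter of the input norm, and its residual need not be orthogonal to its output. Gap-free PCA has neither defect: it treats the window arbitrarily, but it returns a subspace.

We ask for the same guarantee without a basis. An algorithm solves *true PCP* (see Def. 3.2) if it maps every vector $\chi$ to $\Pi\chi\pm\varepsilon\|\chi\|$, where

1. $\Pi$ keeps all eigenvectors above the window,
2. $\Pi$ removes all eigenvectors below the window, and
3. $\Pi$ is an orthogonal projector that does not depend on $\chi$.

Such a $\Pi$ is the exact PCP matrix of a nearby input that has an eigengap. It also gives a low-rank approximation $A\Pi$ that is within $1+O(\gamma)$ of optimal for its rank, in every unitarily invariant norm (Fact 3.3).

Let $k$ bound the number of eigenvalues in or above the window. Both obvious approaches are linear in $k$. One is to run PCA. The other is to move the threshold into a gap between eigenvalues, but the widest such gap can have relative size $\gamma/k$. We solve true PCP with

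$$\boxed{\widetilde O\big(\sqrt k/\gamma\big)\text{ calls of ridge regression,}}$$

and we prove that every algorithm needs

$$\boxed{\widetilde\Omega\big(\min\{k,\sqrt{k/\gamma}\}\big)\text{ calls.}}$$

In terms of $k$, projecting onto a principal subspace is thus quadratically easier than finding one. The fractional weights of [3] are nevertheless necessary for any $k$-independent bound.

### 1.2 From True PCP to Rounding

A soft projector $F$ is cheap to apply, so it suffices to *round* it. That is, we want an orthogonal projector that agrees with $F$ on the eigenspaces of $F$ for $0$ and $1$.

**Main Challenges.**

- ALGORITHM. No low-degree polynomial in $F$ works when the spectrum of $F$ is dense in $[0,1]$, since the polynomial must pass through $1/2$. We need a projector that does not commute with $F$.
- LOWER BOUND. Hardness cannot come from the output on one vector. Many projectors are valid, and a random threshold handles any one fixed vector at a cost depending only on $\gamma$ and $\varepsilon$. We must exploit the consistency of the outputs, for algorithms that may be nonlinear and discontinuous.

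### 1.3 Our Results and Main Ideas

We split an algorithm into a setup phase with $T_0$ calls and a projection phase with $T_1$ calls per vector. For every $p\in[\sqrt k,k]$, Theorem 7.1 achieves
$$T_0=\widetilde O(p/\gamma),\qquad T_1=\widetilde O\big(k/(p\gamma)\big).$$
Theorem 7.2 shows that every algorithm has $(T_0+T_1)(1+\gamma T_1)=\widetilde\Omega(k)$.

**Upper bound.** If only $O(p)$ eigenvalues of $F$ are far from $\{0,1\}$, we learn and correct them. If there are more, their number helps us. Let $U=\cos(\pi F/2)$ and $V=\sin(\pi F/2)$, draw a Gaussian matrix $G$ with about $\operatorname{tr}V^2$ columns, and consider the subspace
$$\{x:\ Ux\in\operatorname{range}(VG)\}.\tag{1.1}$$
It contains the top eigenvectors and is orthogonal to the bottom ones. We show that projecting onto it reduces to a linear system with condition number $O(k^2/p^2)$. The product $VG$ is never formed.

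**Lower bound.** The rank of a projector is an integer, so it cannot vary continuously. A short test certifies that an algorithm's stored state defines a projector on all but a tiny fraction of the inputs consistent with its observations. We design a distribution on which these inputs are well connected, so the rank is the same for almost all of them.

Along the connecting paths, however, one dimension passes from the bottom of the spectrum to the top. Comparing the rank with the algorithm's behavior in the window therefore reveals the exact number of top eigenvalues. That number takes $\Omega(k)$ products to find.

*Remark* 1.1. Two questions remain open. Our bounds differ in their dependency on $\gamma$. Also, the lower bound concerns the inexact oracles of [3, 12] and loses a polylogarithmic factor in their accuracy, so it says nothing about infinite-precision oracles.

### 1.4 Related Work

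The closest works are [3, 12, 16, 19]. They give true projectors under an eigengap and soft ones otherwise. Filtered random vectors are used to approximate eigenspaces in [14, 20], where at least $k$ vectors are filtered explicitly. Recent backward-error solvers [9] allow the perturbed matrix to depend on the right-hand side, whereas we need one perturbation for all vectors. This consistency requirement resembles that of local computation algorithms [21].

Our algorithm uses randomized trace estimation [15], range finding [14] and Gordon's theorem [13]. The idea that an independent random subspace can create projections is motivated by work on free products of $C^*$-algebras [10].

Our lower bound borrows several standard tools:

- self-correction and random verification [5, 11];
- deferred decisions for random matrices [6, 8];
- the second moment method for small spikes [17].

The hardness of finding the rank of a random projector appears in [22]. The transport of a dimension across the window is a form of spectral flow [4]. To our knowledge, neither a sublinear upper bound nor a lower bound polynomial in $k$ was known for true PCP.

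**Roadmap.**

- Sections 2 and 3 give the tools and definitions.
- Sections 4 and 5 prove the rounding theorem.
- Section 6 develops the lower bound.
- Section 7 gives pseudocode and the main theorems.

## 2 Preliminaries

Let $A\in\mathbb R^{d'\times d}$ satisfy $\|A\|\le1$, and put $M=A^\top A$. The projector onto the eigenvectors of $M$ with eigenvalue at least $\lambda$ is $P_\lambda$. Throughout, $\lambda\in(0,1)$ and $\gamma\in(0,1/4]$, and we are given an integer $k\in[1,d]$ with $k\ge\operatorname{rank}P_{(1-\gamma)\lambda}$.

The notation $\widetilde O$ hides powers of $\log(d/\gamma\varepsilon)$, and $c,C$ are positive absolute constants. To *apply $X$ to accuracy $\eta$* means to return a vector within $\eta\|u\|$ of $Xu$ on input $u$.

### 2.1 Ridge Regression

**Definition 2.1.** *An $\varepsilon'$-accurate oracle call applies $(M+\lambda I)^{-1}$ to accuracy $\varepsilon'$. The error is arbitrary and may differ between calls.*

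One call applies $S=I-2\lambda(M+\lambda I)^{-1}$ to accuracy $2\varepsilon'$. An eigenvalue $x$ of $M$ becomes the eigenvalue $\frac{x-\lambda}{x+\lambda}$ of $S$.

### 2.2 Stable Matrix Polynomials

**Lemma 2.2** ([3, Theorems 5.1 and 6.4]).

- *For $\alpha,\eta\in(0,1/2)$ there is a* step function *$f:[-1,1]\to[0,1]$, equal to $0$ on $[-1,-\alpha]$ and to $1$ on $[\alpha,1]$, that is uniformly within $\eta$ of a polynomial of degree $O(\alpha^{-1}\log(1/\alpha\eta))$.*
- *Let $X$ be symmetric with $\|X\|\le1$, and let $q$ be a degree-$n$ polynomial bounded by $b$ on $[-1,1]$. Then $O(n)$ applications of $X$ to accuracy $\eta\le c/n^2$ suffice to apply $q(X)$ to accuracy $O(bn^3\eta)$.*

We use both statements after affine changes of variable. We also use the classical Chebyshev approximations of $\sin$ and $\cos$, of logarithmic degree, and of $1/x$ on $[a,b]$, of degree $\sqrt{b/a}$ times a logarithm.

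Our algorithm nests a constant number of these operations, each of which amplifies errors polynomially. We fix their accuracies in advance, from the outermost to the innermost. In particular, every step function is a fixed function, and $\log(1/\varepsilon')=O(\log(d/\gamma\varepsilon))$ suffices.

Taking $F=f(S)$ with $\alpha=\gamma/3$ gives the soft projector of [3].

**Fact 2.3.** *There is a symmetric $F$ with $P_{(1+\gamma)\lambda}\preceq F\preceq P_{(1-\gamma)\lambda}$ that can be applied with $\widetilde O(1/\gamma)$ oracle calls. Its rank is at most $k$.*

### 2.3 Gaussian Matrices

A Gaussian matrix has independent $N(0,1)$ entries. A GOE matrix is symmetric with density proportional to $\exp(-\|Z\|_F^2/4)$.

**Lemma 2.4.** *Let $G$ be a $D\times r$ Gaussian matrix, $Z$ an $N\times N$ GOE matrix, and $t>0$.*

(a) [7] *If $r\le D$, the singular values of $G$ are within $\sqrt r+t$ of $\sqrt D$, except with probability $2e^{-t^2/2}$. Also, $\|Z\|\le2\sqrt N+t$ except with probability $2e^{-t^2/4}$.*

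(b) [13] *Let $\mathcal C$ be a set of unit vectors and $\omega=\mathbb E\sup_{x\in\mathcal C}\langle\xi,x\rangle$, where $\xi\sim N(0,I)$. Then $\inf_{x\in\mathcal C}\|G^\top x\|\ge\sqrt{r-1}-\omega-t$, except with probability $e^{-t^2/2}$.*

(c) [1, Theorem 1] *For any fixed symmetric $X$, the expected number of eigenvalues of $X+Z/\sqrt N$ in an interval of length $h$ is at most $CNh$.*

## 3 True PCP and PCR

### 3.1 Our Notion of Approximation

**Definition 3.1.** *A $\gamma$-principal projector is an orthogonal projector $\Pi$ with $P_{(1+\gamma)\lambda}\preceq\Pi\preceq P_{(1-\gamma)\lambda}$.*

**Definition 3.2.** *A $(\gamma,\varepsilon)$-true PCP algorithm with costs $T_0,T_1\ge1$ consists of two randomized procedures.*

- `Setup` *makes at most $T_0$ oracle calls and returns a state $\sigma$.*
- `Project`$(\sigma,\chi)$ *makes at most $T_1$ calls and does not modify $\sigma$.*

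*The state is* valid *if there is a $\gamma$-principal projector $\Pi$ such that, for every $\chi$ and every $\varepsilon'$-accurate oracle,*
$$\Pr\big[\|\mathtt{Project}(\sigma,\chi)-\Pi\chi\|\le\varepsilon\|\chi\|\big]\ge2/3 .$$
*For every $A$ and every $\varepsilon'$-accurate oracle,* `Setup` *must return a valid state with probability at least $2/3$.*

The definition places no limit on computation or on the size of $\sigma$.

**Fact 3.3.** *Let $\Pi$ be a $\gamma$-principal projector of rank $r$.*

- *There is a matrix $\widetilde M\succeq0$ with $\|\widetilde M-M\|\le2\gamma\lambda$ and no eigenvalue in $((1-\gamma)\lambda,(1+\gamma)\lambda)$, whose exact projector at threshold $\lambda$ is $\Pi$.*
- *For every $i$, the singular values satisfy $\sigma_i(A-A\Pi)^2\le\frac{1+\gamma}{1-\gamma}\sigma_{r+i}(A)^2$.*

*Proof.* The projector $\Pi$ splits the window space, the range of $P_{(1-\gamma)\lambda}-P_{(1+\gamma)\lambda}$, into a kept part and a removed part. Let $\widetilde M$ equal $(1+\gamma)\lambda$ on the first, $(1-\gamma)\lambda$ on the second, and $M$ elsewhere. This gives the first item.

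For the second, let $j$ be the dimension of the removed part. The largest $j$ eigenvalues of $(I-\Pi)M(I-\Pi)$ lie in the window, as do the eigenvalues $r+1,\dots,r+j$ of $M$. The remaining nonzero eigenvalues in the two lists coincide. □

### 3.2 Reduction from PCR to PCP

A true projector restores the strong form of PCR, in which the output is close to an actual least-squares solution. We prove the following in Appendix A.

**Lemma 3.4.** *Let $\Pi$ be $\gamma$-principal, and let $x_\Pi$ minimize $\|Ax-b\|$ over $x\in\operatorname{range}\Pi$. We can compute $x_\Pi$ within $\varepsilon\|b\|$ using $O(\log(1/\lambda\varepsilon))$ applications of $\Pi$, $A$, $A^\top$ and $(M+\lambda I)^{-1}$, each to accuracy $\mathrm{poly}(\lambda\varepsilon)$.*

## 4 Nearly Square Gaussian Matrices on a Soft Subspace

A Gaussian map is injective on a subspace once its target dimension reaches the dimension of the subspace. We need a quantitative version for soft projectors. Let $U,V\succeq0$ satisfy $U^2+V^2=I$, so that they commute. Define the *mass* and the *defect*
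$$\mu=\operatorname{tr}V^2,\qquad \delta=\operatorname{tr}U^2V^2 .$$
Since $x+x(1-x)\le1$ on $[0,1]$, we have $\mu+\delta\le\operatorname{rank}V$.

**Lemma 4.1.** *Suppose $U,V$ are $D\times D$, $\delta\ge100\sqrt D$, and $|r-\mu|\le\delta/8$. Let $G$ be a $D\times r$ Gaussian matrix. With probability at least $0.999$, every $y$ satisfies*
$$\|Uy\|^2\le\frac{\delta}{16D}\|Vy\|^2\quad\Longrightarrow\quad\|G^\top Vy\|\ge\frac{\delta}{16\sqrt D}\|Vy\|.$$

*Proof.* Let $\mathcal C$ be the set of unit vectors $Vy$ for which $y$ satisfies the hypothesis. Put $W=V^2+2U^2=I+U^2$. For $Vy\in\mathcal C$, Cauchy–Schwarz gives
$$\langle\xi,Vy\rangle^2\le\|W^{-1/2}V\xi\|^2\cdot y^\top Wy\le\Big(1+\frac{\delta}{8D}\Big)\|W^{-1/2}V\xi\|^2 .$$
Moreover, $\operatorname{tr}V^2W^{-1}=\mu-\operatorname{tr}U^2V^2W^{-1}\le\mu-\delta/2$. Hence $\omega^2\le\mu-3\delta/8$. As $\mu-\delta/8\le r\le D$,
$$\sqrt{r-1}-\omega\ge\frac{\delta/4-1}{2\sqrt D}\ge\frac{\delta}{16\sqrt D}+4 .$$
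Apply Lemma 2.4(b) with $t=4$. □

The hypotheses are unchanged if we replace $(U,V,r)$ by $(V,U,D-r)$. We shall use both versions.

## 5 Rounding a Soft Projector

An orthogonal projector *rounds* $F$ if it fixes $\ker(I-F)$ and annihilates $\ker F$.

**Theorem 5.1** (rounding). *Let $0\preceq F\preceq I$ have rank at most $k$, and let $p\in[\sqrt k,k]$. There is a setup with $\widetilde O(p)$ applications of $F$ that, with probability at least $0.9$, determines a projector $\Pi$ rounding $F$. After a successful setup, $\Pi$ can be applied deterministically to accuracy $\varepsilon$ with $\widetilde O(k/p)$ applications of $F$.*

Set $U=\cos(\pi F/2)$ and $V=\sin(\pi F/2)$, with mass $\mu$ and defect $\delta$. We treat large and small defect in two lemmas.

**Lemma 5.2** (large defect). *Suppose $\delta\ge300\sqrt k$, $|r-\mu|\le\delta/8$ and $\hat\delta\in[\delta/2,2\delta]$. For a $d\times r$ Gaussian matrix $G$, define*
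$$H=U^2+\hat\delta^{-1}VGG^\top V,\qquad J=I-UH^{-1}U .$$
*With probability at least $0.99$:*

1. *the spectrum of $H$ lies in $[c\delta/k,\,Ck/\delta]$;*
2. *the spectrum of $J$ lies in $\{0\}\cup[1/289,1]$;*
3. *the projector onto $\operatorname{range}J$ rounds $F$.*

*Proof.* On $\ker F$ we have $H=I$ and $J=0$, and the rows of $G$ in these directions play no role. We may therefore add or delete dimensions of $\ker F$ so that the ambient dimension is $D=9k$. Note that $r\le\mu+\delta\le k$, and that $k\ge300^2$ because $\delta\le k$. The following events hold together with probability at least $0.99$.

(i) The singular values of $G$ lie in $[\sqrt k,5\sqrt k]$.

(ii) The conclusion of Lemma 4.1 holds.

(iii) Every $y$ with $Uy\in\operatorname{range}G$ has $\|Vy\|^2\ge\frac{\delta}{16D}\|Uy\|^2$.

For (iii), note that $\operatorname{range}G$ has the same law as $\ker G'^\top$, where $G'$ is a $D\times(D-r)$ Gaussian matrix. Then apply Lemma 4.1 to $(V,U,D-r)$.

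*Item 1.* By (i), $\|H\|\le1+50k/\delta$. Let $y$ be a unit vector. If $\|Uy\|^2>\frac{\delta}{16D}\|Vy\|^2$, then $y^\top Hy\ge\|Uy\|^2\ge\delta/(32D)$. Otherwise $\|Vy\|^2\ge1/2$, and (ii) gives
$$y^\top Hy\ge\frac1{2\delta}\cdot\frac{\delta^2}{256D}\cdot\frac12=\frac{\delta}{1024D}.$$

*Item 2.* Let $B=[\,U,\ -\hat\delta^{-1/2}VG\,]$, so that $H=BB^\top$. The projector onto $\ker B$ is $I-B^\top H^{-1}B$, and $J$ is its upper left block. Thus $J=XX^\top$, where $X$ is the upper block of an orthonormal basis of $\ker B$.

Take $(x,z)\in\ker B$ and put $w=\hat\delta^{-1/2}Gz$, so that $Ux=Vw$. The vector $y=Vx+Uw$ satisfies $Vy=x$ and $Uy=w$. By (iii) and (i),
$$\|x\|^2\ge\frac{\delta}{144k}\|w\|^2\ge\frac{\|z\|^2}{288}.$$
Hence $I/289\preceq X^\top X\preceq I$, which proves item 2.

*Item 3.* The range of $J$ is the range of $X$, namely the subspace (1.1). It contains $\ker U=\ker(I-F)$. If $y\in\ker F$ and $Ux=Vw$, then $y^\top x=y^\top Ux=y^\top Vw=0$. □

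**Lemma 5.3** (few fractional eigenvalues). *Let $X$ be symmetric with $\|X\|\le1$ and at most $q$ eigenvalues in $(-1,1)$, where $100\le q=O(d)$. With $O(q)$ applications of $X$ and probability at least $0.99$, we can find a matrix $R$ such that*
$$\tfrac12\big(I+X+R(I-X^2)\big)$$
*is within $\varepsilon$ of a projector that rounds $(I+X)/2$. Here $\|R\|\le2$, and $R$ is a multiple of $I$ plus a matrix of rank $O(q)$.*

The proof sketches the low-rank matrix $I-X^2$ and cuts at a random threshold. It is in Appendix B.

*Proof of Theorem 5.1.* Let $p'=10^4p$. Draw one $\xi\sim N(0,I)$ and compute $\hat\mu\approx\|V\xi\|^2$ and $\hat\delta\approx\|UV\xi\|^2$. These quadratic forms have means $\mu$ and $\delta$, and variances at most $2k$. By Chebyshev's inequality, both estimates are within $p'/50$ of their means with probability at least $0.99$.

Suppose $\hat\delta>p'$. Then Lemma 5.2 applies with $r=\lceil\hat\mu\rceil$. By item 1, applying $H^{-1}$, and hence $J$, takes $\widetilde O(k/\delta)\le\widetilde O(k/p)$ applications of $F$. By item 2, the projector onto $\operatorname{range}J$ is a step function of $J$ with constant width, so it takes $\widetilde O(1)$ applications of $J$.

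Suppose $\hat\delta\le p'$. Each eigenvalue of $F$ in $(1/3,2/3)$ contributes at least $3/16$ to $\delta$, so there are at most $6p'$ of them. Let $f$ be a step function rising between $1/3$ and $2/3$, and apply Lemma 5.3 to $X=2f(F)-I$. A projector that rounds $f(F)$ also rounds $F$. □

## 6 Rigidity of the Rank

This section gives the ingredients of the lower bound. Their proofs are in Appendix C.

Fix $\lambda=1/4$, a large $d=k$, and a $(\gamma,d^{-4})$-true PCP algorithm. We strengthen its oracle: a call may apply $A$, $A^\top$, or $(M+\lambda'I)^{-1}$ for any $\lambda'\ge0$, to accuracy $\varepsilon'$. Put
$$L=\log(d/\varepsilon'),\qquad\rho=\varepsilon'/d^3 .$$
We assume $T_0+T_1\le cd/L^7$, since otherwise the desired bound already holds.

### 6.1 A Certifiable Integer

A symmetric $S$ with $\|S\|\le1/2$ defines the input $A=M^{1/2}$, where $M=\frac14(I+S)(I-S)^{-1}$. Every oracle call then asks for $\phi(S)u$, where $\phi$ is analytic and bounded by $28$ on the disc $|z|\le3/4$. The $i$-th Taylor coefficient of $\phi$ is at most $28(4/3)^i$ in absolute value. So a truncation $\tilde\phi$ of degree $O(L)$ has error at most $\varepsilon'/2$ and is $O(1)$-Lipschitz on $\{\|S\|\le1/2\}$.

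We answer every call by
$$\tilde\phi(S)u+\tfrac{\varepsilon'}2\|u\|\,\xi,\tag{6.1}$$
where $\xi$ is a fresh uniform point of the unit ball. This rule is defined for every $S$ and uses $O(L)$ exact products with $S$. When $\|S\|,\|S'\|\le1/2$, it is an $\varepsilon'$-accurate oracle, and the answers under $S$ and $S'$ have total variation distance $O(d\|S-S'\|/\varepsilon')$.

**Lemma 6.1** (certification). *For every state $\sigma$ there is a randomized test making $O(LT_1)$ calls of (6.1), and an integer-valued function $r_\sigma$ on*
$$\mathcal G_\sigma=\{S:\ \|S\|\le1/2,\ \Pr[\text{the test rejects}]\le1/100\},$$
*with the following properties.*

1. *If $\|S\|\le1/2$ and $\sigma$ is valid for $S$ with projector $\Pi$, then the test rejects with probability at most $1/d$, and $r_\sigma(S)=\operatorname{rank}\Pi$.*
2. *If $S,S'\in\mathcal G_\sigma$ and $\|S-S'\|\le\rho$, then $r_\sigma(S)=r_\sigma(S')$.*

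*Phase 1* consists of running `Setup` and then $\lceil CL\rceil$ independent tests. It uses at most $t$ products with $S$, for an integer $t=\Theta(L^3(T_0+T_1))$.

### 6.2 The Hard Distributions

Let $\ell=\lceil CL\rceil$, $n=3\ell^2$ and $m=12t$, so that $nm\le d/2$. Choose sizes $b_1=\dots=b_{n-1}=m$ and $b_0,b_n\ge d/5$ with sum $d-1$.

For $j\in\{0,\dots,n\}$, an input of *type $j$* uses a uniformly random orthogonal decomposition $\mathbb R^d=E_0\oplus\dots\oplus E_n$ with $\dim E_i=b_i+\mathbb 1[i=j]$. We also write $E_i$ for the projector onto the $i$-th block. With an independent $d\times d$ GOE matrix $Z$, set
$$S=\sum_ia_iE_i+\Lambda Z\Lambda,\qquad\Lambda=\sum_iw_iE_i .\tag{6.2}$$

- The level $a_i$ is $-1/4$ for $i\le\ell^2$, is $1/4$ for $i\ge2\ell^2$, and is linear in between.
- The weights are $w_0=w_n=0$, and otherwise $w_i=w\exp\big(-\operatorname{dist}(i,[\ell^2,2\ell^2])/(50\ell)\big)$, where $w^2=1/(48\sqrt{nm})$.

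Thus $E_0$ and $E_n$ are large eigenspaces on either side of the threshold, and $W=E_1\oplus\dots\oplus E_{n-1}$ is a thin bridge between them. The type records the position of one extra dimension.

**Lemma 6.2.** *For every type, $\|\Lambda Z\Lambda\|\le1/16$ except with probability $2e^{-nm/4}$. With probability at least $0.99$, $S$ has at most $C\gamma nm$ eigenvalues in $(-\gamma,\gamma)$.*

We access $S$ through two kinds of probes. A *split* maps $x$ to $(E_0x,\dots,E_nx)$, and a *$Z$-probe* maps $x$ to $Zx$. To compute $Sx$, we split $x$, probe $Z$ at $\Lambda x$, and split the answer.

A transcript $\tau$ records all probes, answers, coins and oracle noise. Let $K_i\subseteq E_i$ be the span of the $i$-th components returned by splits. Let $K=\bigoplus_iK_i$, and let $Y$ be the span of the arguments of $Z$-probes.

**Lemma 6.3** (deferred decisions). *Consider any adaptive sequence of probes.*

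1. *Given $\tau$, the spaces $E_i\cap K^\perp$ form a uniformly random decomposition of $K^\perp$ with the remaining dimensions. Also $Z=\bar Z+Z'$, where $Z'$ is an independent GOE matrix on $Y^\perp$, and $\bar Z$ is determined by $\tau$ and has range in $Y+ZY$.*
2. *Let $b=\min\{b_i,b_j\}$, and suppose there are at most $N\le b/2$ splits. The transcript laws under types $i$ and $j$ satisfy $\mathbb E_i\big[(d\mathbb P_j/d\mathbb P_i)^2\big]\le e^{4N/b}$.*

### 6.3 The Rank Does Not Depend on the Type

**Theorem 6.4** (rigidity). *Fix a Phase 1 transcript $\tau$ with state $\sigma$. Let $\pi_j$ be the conditional law of $S$ given $\tau$ under type $j$. Suppose $\pi_j(\mathcal G_\sigma)\ge1-\rho/d^2$ for all $j$. Then there is one integer $r(\tau)$ such that*
$$\pi_j\big[S\in\mathcal G_\sigma\text{ and }r_\sigma(S)=r(\tau)\big]\ge0.99\qquad\text{for all }j .$$

## 7 Algorithms and Main Theorems

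### 7.1 Our Pseudo Codes

Below, $F$ is the soft projector of Fact 2.3. All matrix functions are applied through Lemma 2.2.

**Algorithm 1** `Setup`$(A,\lambda,\gamma,k,p)$

1. Draw $\xi\sim N(0,I)$. Set $\hat\mu\leftarrow\|V\xi\|^2$ and $\hat\delta\leftarrow\|UV\xi\|^2$.
2. If $\hat\delta>10^4p$, store $\hat\delta$ and a $d\times\lceil\hat\mu\rceil$ Gaussian matrix $G$.
3. Otherwise, store the matrix $R$ of Lemma 5.3 for $X=2f(F)-I$.

**Algorithm 2** `Project`$(\sigma,\chi)$

1. If $\sigma$ holds $G$, return $f_0(J)\chi$, where $f_0$ is a step function rising between $0$ and $1/289$.
2. If $\sigma$ holds $R$, return $\frac12\big(\chi+X\chi+R(\chi-X^2\chi)\big)$.

### 7.2 Our Main Theorems

**Theorem 7.1** (upper bound). *For every $p\in[\sqrt k,k]$, Algorithms 1 and 2 solve $(\gamma,\varepsilon)$-true PCP with*
$$T_0=\widetilde O(p/\gamma),\qquad T_1=\widetilde O\big(k/(p\gamma)\big),\qquad\log(1/\varepsilon')=O(\log(d/\gamma\varepsilon)).$$
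*With probability at least $0.9$ over* `Setup`*, the outputs are correct for all $\chi$ simultaneously. PCR over the same subspace costs a further factor $\mathrm{polylog}(1/\lambda\varepsilon)$.*

*Proof.* A projector that rounds the matrix $F$ of Fact 2.3 is $\gamma$-principal. Apply Theorem 5.1 and Lemma 3.4. □

**Theorem 7.2** (lower bound). *Let $k$ be sufficiently large, $\gamma\in(0,1/4]$ and $\varepsilon'\in(0,1)$. Every $(\gamma,k^{-4})$-true PCP algorithm for $k\times k$ matrices at threshold $\lambda=1/4$ satisfies*
$$(T_0+T_1)(1+\gamma T_1)\ge\frac{ck}{\log^7(k/\varepsilon')}.$$
*This holds even if an $\varepsilon'$-accurate call may multiply by $A$ or $A^\top$, or solve ridge regression with any parameter $\lambda'\ge0$.*

The proof is in Appendix D. For constant $\gamma$, the two theorems match up to logarithmic factors for every $p$.

*Remark* 7.3. For $p=\sqrt k$, the arithmetic outside the oracle is $\widetilde O(dk^{3/2}+d\sqrt k/\gamma)$. In comparison, Gram–Schmidt on $k$ vectors takes $\Theta(dk^2)$. Theorem 5.1 uses $F$ as a black box, so any faster method for applying a soft projector can be substituted.

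*Remark* 7.4. A crowded window makes the problem easier. When Algorithm 1 takes line 2, the total number of calls is $\widetilde O(k/(\delta\gamma))$. If, in this case, a fraction $\widetilde\Omega(\gamma)$ of the $k$ eigenvalues have weights in $[1/3,2/3]$, the cost is $\widetilde O(\gamma^{-2})$ regardless of $k$.

*Remark* 7.5. The accuracy $k^{-4}$ in Theorem 7.2 serves only to make `Project` nearly linear. Fix a constant $\gamma\le1/8$. Suppose `Project` applies, to accuracy $k^{-5}$, a symmetric matrix $N$ that is merely within $1/3$ of a $\gamma$-principal projector $\Pi$.

Let $F_-$ and $F_+$ be soft projectors rising on $[(1-2\gamma)\lambda,(1-\gamma)\lambda]$ and $[(1+\gamma)\lambda,(1+2\gamma)\lambda]$. Put $D=F_--F_+$ and $N'=DND+2F_+-F_+^2$. Then $N'-\Pi=D(N-\Pi)D$, so $N'$ has no eigenvalue in $(1/3,2/3)$. A step function of $N'$ is therefore a $2\gamma$-principal projector, and Theorem 7.2 again gives $(T_0+T_1)T_1=\widetilde\Omega(k)$.

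## 8 Conclusion

For constant $\gamma$ and up to logarithmic factors, three gap-free tasks have three different costs.

- Soft projection costs $O(1)$ calls [3].
- True projection costs $\Theta(\sqrt k)$ calls.
- Explicit PCA costs $\Theta(k)$ matrix-vector products [18, 23].

The middle task already supports near-optimal low-rank approximation and least squares on a fixed principal subspace.

# Appendix

## A Proof of Lemma 3.4

Let $R=(M+\lambda I)^{-1}$ and $T=\Pi-\Pi R\Pi M\Pi$. The normal equation $\Pi M\Pi x_\Pi=\Pi A^\top b$ gives
$$x_\Pi=Tx_\Pi+\Pi R\Pi A^\top b .$$
The matrices $\Pi$, $M$ and $R$ preserve the spaces above, inside and below the window. Above it, $T=\lambda R$ has norm at most $1/2$. Below it, $T=0$.

Inside the window, $M=\lambda(I+X_1)$ and $R=\frac1{2\lambda}(I+X_2)$ with $\|X_1\|,\|X_2\|\le\gamma$. There
$$T=\tfrac12\Pi(I-X_1-X_2-X_2\Pi X_1)\Pi,$$
whose norm is at most $(1+\gamma)^2/2<4/5$.

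The fixed-point iteration therefore contracts by $4/5$, and its accumulated error is at most five times the error of one step. Start from $0$ and use $\|x_\Pi\|\le\|b\|/\sqrt{(1-\gamma)\lambda}$. □

## B Proof of Lemma 5.3

Let $N=I-X^2$, and let $O$ be an orthonormal basis of its range. Draw a $d\times4q$ Gaussian matrix $\Omega$. By Lemma 2.4(a), except with probability $10^{-3}$, the matrix $O^\top\Omega$ has full row rank and $\|(O^\top\Omega)^\dagger\|\le1$.

Compute $N\Omega$ with operator-norm error $\eta$. Let $Q$ be an orthonormal basis for the range of the computed matrix, and put $P=QQ^\top$. Since $N=N\Omega(O^\top\Omega)^\dagger O^\top$, we have $\|(I-P)N\|\le\eta$.

Next compute a symmetric $B$ within $\eta$ of $Q^\top XQ$, and let $\widetilde X=QBQ^\top$. As $XN=NX$,
$$\|\widetilde XN-NX\|\le\eta+\|PX(P-I)N\|+\|(P-I)NX\|\le3\eta .$$

Draw $\theta$ uniformly from $[-1/4,1/4]$, and put $s=1/(1000d)$. Except with probability $0.004$, no eigenvalue of $X$ is within $s$ of $\theta$. Define $h(x)=1/(1+x)$ for $x\ge\theta+s$ and $h(x)=-1/(1-x)$ for $x\le\theta-s$, and interpolate linearly.

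Then $|h|\le2$ and $h$ is $O(d)$-Lipschitz. On the spectrum of $X$ we have $x+(1-x^2)h(x)=\operatorname{sgn}(x-\theta)$. Hence $\frac12(I+X+Nh(X))$ is a projector that rounds $(I+X)/2$.

Set $R=h(\widetilde X)$. Comparing entries in the eigenbases of $\widetilde X$ and $X$ gives
$$\|RN-Nh(X)\|_F\le\operatorname{Lip}(h)\,\|\widetilde XN-NX\|_F=O(d^{3/2}\eta).$$
Take $\eta=c\varepsilon d^{-3/2}$. □

## C Appendix for Section 6

### C.1 Proof of Lemma 6.1

Let $\beta=1/100$ and $\alpha=d^{-11/4}$. Define $\mathcal B(\chi)$ by running `Project` $O(\log d)$ times and returning an output within $2d^{-4}\|\chi\|$ of more than half of the outputs, or $0$ if there is none. If $\sigma$ is valid, then
$$\Pr\big[\|\mathcal B(\chi)-\Pi\chi\|>3d^{-4}\|\chi\|\big]\le d^{-3}.\tag{C.1}$$

Below, $g$ and $g'$ are fresh samples from $N(0,10^4d\,I)$. Shifting either by $x\in\{0,1\}^d$ changes its law by at most $\beta$ in total variation. Put $\mathcal D(x)=\mathcal B(g+x)-\mathcal B(g)$. The test accepts if both of the following checks pass.

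- (T1) $\|\mathcal B(g)+\mathcal B(g')-\mathcal B(g+g')\|\le\alpha$.
- (T2) For uniform $x,y\in\{0,1\}^d$, the vectors $\mathcal D(x)$ and $\mathcal D(y)$ have norm at most $2\sqrt d$, and $|\langle\mathcal D(x)-x,\mathcal D(y)\rangle|\le\alpha\sqrt d$.

Fix $S\in\mathcal G_\sigma$.

**Step I: concentration.** Fix $x\in\{0,1\}^d$. By (T1) and shifting, each of $\mathcal B(g+x)+\mathcal B(g')$ and $\mathcal B(g)+\mathcal B(g'+x)$ is within $\alpha$ of the same run $\mathcal B(g+g'+x)$, except with probability $2\beta$. So two independent copies of $\mathcal D(x)$ are within $2\alpha$, except with probability $4\beta$. By averaging, there is a vector $z_x$ with
$$\Pr\big[\|\mathcal D(x)-z_x\|\le2\alpha\big]\ge1-4\beta .$$

**Step II: linearity.** Let $x$ and $y$ have disjoint supports. Consider the identity
$$\mathcal B(g+x+y)-\mathcal B(g)=\big[\mathcal B(g+y+x)-\mathcal B(g+y)\big]+\big[\mathcal B(g+y)-\mathcal B(g)\big].$$
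With probability at least $1-13\beta>0$, its three differences are within $2\alpha$ of $z_{x+y}$, $z_x$ and $z_y$. Hence $\|z_{x+y}-z_x-z_y\|\le6\alpha$. The matrix $N$ with columns $z_{e_i}$ therefore satisfies $\|z_x-Nx\|\le6d\alpha$ on $\{0,1\}^d$.

**Step III: idempotence.** By (T2) and the previous steps, a fraction at least $1-9\beta>3/4$ of the pairs $(x,y)$ satisfy $|x^\top(N^\top N-N)y|=O(d^{3/2}\alpha)$.

Fix $i,j$, and group the pairs into quadruples that differ only in $x_i$ and $y_j$. Some quadruple consists entirely of such pairs, and its alternating sum is the $(i,j)$ entry of $N^\top N-N$. Thus
$$\|N^\top N-N\|=O(d^{5/2}\alpha)=O(d^{-1/4}).$$
So $N$ is bounded and is $O(d^{-1/4})$-close to the symmetric matrix $N^\top N$, which in turn is $O(d^{-1/4})$-close to its own square. For large $d$, it follows that $N$ is within $0.1$ of an orthogonal projector.

**Step IV: the integer.** Say that a matrix $N'$ *represents* $S$ if $\Pr[\|\mathcal D(e_i)-N'e_i\|\le2\alpha]>1/2$ for every $i$. The matrix $N$ does. Any two representing matrices are within $4\alpha\sqrt d\le0.1$.

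Let $r_\sigma(S)$ be the rank of any orthogonal projector within $0.1$ of a representing matrix. This is well defined, because projectors at distance less than $1$ have equal rank.

For item 1, with probability $1-O(d^{-3})$ all arguments of $\mathcal B$ have norm $O(d)$ and all errors are $O(d^{-3})=o(\alpha)$, by (C.1). Then both checks pass. The same bound shows that $\Pi$ represents $S$.

For item 2, $\mathcal D(e_i)$ makes $O(d)$ oracle calls. Its laws under $S$ and $S'$ thus have total variation distance $O(d^2\rho/\varepsilon')=O(1/d)$. Hence the matrix $N$ constructed for $S$ also represents $S'$. □

### C.2 Proof of Lemma 6.2

Since $\dim W\le nm$, Lemma 2.4(a) bounds the norm of the compression of $Z$ to $W$ by $3\sqrt{nm}$, except with probability $2e^{-nm/4}$. This gives the first claim. The second is trivial for $\gamma>1/16$, so assume $\gamma\le1/16$.

Condition on the decomposition. Write $S|_W$ in block form, with index $1$ for the blocks $\ell^2\le i\le2\ell^2$ and index $2$ for the rest of $W$. On the event of the first claim, the eigenvalues of $S_{22}$ have modulus at least $3/16$, and $\|S_{22}^{-1}S_{21}\|\le1/3$.

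Block elimination gives a matrix $X$ with $\|X\|\le4/3$ and
$$X^\top(S|_W)X=\Sigma\oplus S_{22},\qquad\Sigma=S_{11}-S_{12}S_{22}^{-1}S_{21}.$$
Each singular value of the right side is at most $16/9$ times the corresponding singular value of $S|_W$. Since $2\gamma<3/16$, the number of eigenvalues of $S$ in $(-\gamma,\gamma)$ is at most the number of eigenvalues of $\Sigma$ in $(-2\gamma,2\gamma)$.

Now $\Sigma$ is $w^2Z_{11}$ plus a matrix independent of $Z_{11}$. Its dimension $N$ lies in $[nm/3,nm]$, so $w^2\sqrt N\ge c$. Lemma 2.4(c) bounds the expected count by $O(\gamma nm)$, and Markov's inequality finishes the proof. □

### C.3 Proof of Lemma 6.3

*Item 1.* We use induction on the probes. Each probe is determined by the past and involves only one of the two independent objects, so conditional independence is preserved.

A $Z$-probe reveals one row and column of $Z'$ in a suitable basis, and the remaining block is again GOE. The known part is $\bar Z=P_YZ+ZP_Y-P_YZP_Y$, where $P_Y$ projects onto $Y$.

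After a split, the conditional law of the decomposition is invariant under all orthogonal maps fixing the new $K$ pointwise. These maps act transitively on the consistent decompositions, so the law is uniform.

*Item 2.* The conditional law of the answer to a $Z$-probe does not depend on the type. A split gives information only through the component of its argument in $K^\perp$, so assume that the argument $x$ is a unit vector of $K^\perp$.

Suppose there were $h$ earlier informative splits. The vector $(\|E_sx\|^2)_s$ is Dirichlet with parameters $(\dim E_s-h)_+/2$, where a zero parameter means a zero coordinate. Given these norms, the answer is uniform on an orbit of the orthogonal maps fixing $K$ and $x$. This orbit does not depend on the type.

Put $u=(b_i-h)/2$ and $v=(b_j-h)/2$. The two types differ only in having parameters $(u+\frac12,v)$ or $(u,v+\frac12)$. The conditional second moment of the likelihood ratio of this split is therefore
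$$\frac{\Gamma(u+\frac12)\Gamma(u-\frac12)}{\Gamma(u)^2}\cdot\frac{\Gamma(v)\Gamma(v+1)}{\Gamma(v+\frac12)^2}\le\frac{u}{u-\frac12}\cdot\frac{v+\frac12}{v}\le e^{4/b}.$$
Here we used $\Gamma(x+\frac12)^2\le x\Gamma(x)^2$ and $h+1\le b/2$. Multiply over the at most $N$ splits. □

### C.4 Proof of Theorem 6.4

We first show that a small change in a hidden direction distorts a GOE matrix only mildly.

**Lemma C.1.** *Let $Z$ be GOE of dimension $N\le nm$. Let $\nu$ be an independent uniform unit vector in a fixed subspace of dimension $m'\ge m/2$. Let $Z_\nu$ be either*

(a) *$Z+\Delta\nu\nu^\top$, with $\Delta^2\le m/4$; or*

(b) *$C_\nu ZC_\nu$, with $C_\nu=(I+\kappa\nu\nu^\top)^{1/2}$ and $|\kappa|\le1/(20\ell)$.*

*Then $\Pr[Z_\nu\in\mathcal A]\le\sqrt{2\Pr[Z\in\mathcal A]}$ for every measurable set $\mathcal A$.*

*Proof.* Let $\mathcal L_\nu$ be the likelihood ratio of $Z_\nu$ to $Z$ for fixed $\nu$. Let $\nu'$ be an independent copy of $\nu$, and put $s=\langle\nu,\nu'\rangle$. By Cauchy–Schwarz it suffices to show $\mathbb E\,\mathcal L_\nu\mathcal L_{\nu'}\le2$. The even moments of $s$ are at most those of $N(0,1/m')$, so $\mathbb Ee^{ms^2/8}\le\sqrt2$.

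In case (a), $\mathbb E_Z\mathcal L_\nu\mathcal L_{\nu'}=e^{\Delta^2s^2/2}\le e^{ms^2/8}$.

In case (b), the covariance of $Z_\nu$ relative to that of $Z$ is the operator $I+\Theta_\nu:X\mapsto C_\nu^2XC_\nu^2$ on symmetric matrices. The operator $\Theta_\nu$ is supported on $\mathcal T_\nu=\{\nu y^\top+y\nu^\top\}$, where its eigenvalues are $\kappa$ and $2\kappa+\kappa^2$. These have the same sign and modulus at most $3|\kappa|$. The eigenvalues of $\Theta_\nu\Theta_{\nu'}$ thus lie in $[0,1/2]$, and Gaussian integration gives
$$\mathbb E_Z\mathcal L_\nu\mathcal L_{\nu'}=\det(I-\Theta_\nu\Theta_{\nu'})^{-1/2}\le\exp(\operatorname{tr}\Theta_\nu\Theta_{\nu'}).$$
Among the $N$ principal angles between $\mathcal T_\nu$ and $\mathcal T_{\nu'}$, the $N-2$ arising from $y\perp\nu,\nu'$ have cosine $|s|$. Since $n=3\ell^2$,
$$\operatorname{tr}\Theta_\nu\Theta_{\nu'}\le9\kappa^2(Ns^2+2)\le ms^2/8+\tfrac12\log2 .\qquad\square$$

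*Proof of Theorem 6.4.* Phase 1 uses probes only to compute products with $S$. Hence $Y\subseteq K\cap W$, $ZY\subseteq K$, and $\dim K_i\le2t=m/6$. In particular, $\bar Z$ annihilates $K^\perp$.

**Step I: one type.** Draw the decomposition and $Z'$ from the posterior of type $j$. Independently draw a copy $Z''$ of $Z'$ and a Haar rotation $O\in SO(K^\perp)$, extended by the identity on $K$. Write $O=e^X$, where $X$ is skew-symmetric, vanishes on $K$, and has norm at most $\pi$. For $\theta\in[0,1]$ define
$$S_\theta=e^{\theta X}\Big(\sum_ia_iE_i+\Lambda\big(\bar Z+\cos\tfrac{\pi\theta}2\,Z'+\sin\tfrac{\pi\theta}2\,Z''\big)\Lambda\Big)e^{-\theta X}.$$
By Lemma 6.3, every $S_\theta$ has law $\pi_j$, and $S_0$ and $S_1$ are independent.

Take a grid of $\lceil Cd/\rho\rceil$ equally spaced values of $\theta$, including $0$ and $1$. With probability $1-O(1/d)$, all grid matrices lie in $\mathcal G_\sigma$ and $\|Z'\|,\|Z''\|\le d$. Consecutive grid matrices are then within $\rho$, and Lemma 6.1 gives $r_\sigma(S_0)=r_\sigma(S_1)$.

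Two independent samples thus agree with probability at least $0.99$. So there is an integer $r_j$ such that $\mathcal A_j=\{S\in\mathcal G_\sigma:r_\sigma(S)=r_j\}$ has $\pi_j(\mathcal A_j)\ge0.99$.

**Step II: along the bridge.** Let $1\le j\le n-2$. Draw $S\sim\pi_j$, choose a uniform unit vector $\nu\in E_j\cap K^\perp$, and move $\nu$ to block $j+1$ while keeping $Z$. By Lemma 6.3, the resulting matrix $S'$ has law $\pi_{j+1}$.

Condition on the original decomposition. Then $S$ is a fixed function of the compression of $Z'$ to $W\cap Y^\perp$, which is a GOE matrix. Since $\bar Z\nu=0$, the matrix $S'$ is the same function of a modified compression. There are two cases.

- If $\ell^2\le j<2\ell^2$, only the level of $\nu$ changes. This is case (a) of Lemma C.1, with $\Delta=1/(2\ell^2w^2)$ and $\Delta^2=1728m/\ell^2\le m/4$.
- Otherwise only the weight of $\nu$ changes. This is case (b), with $\kappa=e^{\pm1/(25\ell)}-1$.

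Averaging over the decomposition and using Jensen's inequality gives $\pi_{j+1}(\mathcal A_j^c)\le\sqrt{0.02}$. So $\mathcal A_j$ meets $\mathcal A_{j+1}$, and $r_j=r_{j+1}$.

**Step III: the two ends.** Draw $S\sim\pi_1$ and move a uniform unit vector $\nu\in E_1\cap K^\perp$ to block $0$. This gives $S'\sim\pi_0$. Since $a_0=a_1$ and $\bar Z\nu=0$, with probability $1-o(1)$ we have
$$\|S-S'\|\le2w_1\|Z'\|\le2de^{-\ell/60}\le\rho .$$
With positive probability we also have $S\in\mathcal A_1$ and $S'\in\mathcal A_0$. Lemma 6.1 then gives $r_0=r_1$. Likewise $r_{n-1}=r_n$. □

## D Proof of Theorem 7.2

We use the algorithm to distinguish type $0$, where $\dim E_n=b_n$, from type $n$, where $\dim E_n=b_n+1$.

**Step I: Phase 1 determines the rank.** Put $\zeta=\rho/d^2$, and let $\mathrm{Acc}$ be the event that all tests accept. This event is determined by $\tau$. If $\|S\|\le1/2$ and $S\notin\mathcal G_\sigma$, each test accepts with probability at most $0.99$. By Lemma 6.2, for every type $j$,
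$$\mathbb P_j[\mathrm{Acc},\ S\notin\mathcal G_\sigma]\le0.99^{CL}+2e^{-nm/4}\le\zeta^2 .$$

By Markov's inequality, the transcript event $\{\mathrm{Acc},\ \pi_j(\mathcal G_\sigma^c)>\zeta\}$ has probability at most $\zeta$ under type $j$. Phase 1 makes at most $2t=m/6$ splits. So by Lemma 6.3 and Cauchy–Schwarz, this event has probability at most $\sqrt{2\zeta}$ under every type.

Take a union bound over $j$. Under any type, the probability that $\mathrm{Acc}$ holds while the hypothesis of Theorem 6.4 fails is $o(1)$.

With probability at least $2/3-o(1)$, we have $\|S\|\le1/2$, the state is valid with some projector $\Pi$, and $\mathrm{Acc}$ holds. By Lemma 6.1 and Theorem 6.4, with probability at least $0.65$ we also have $r(\tau)=\operatorname{rank}\Pi$. Computing $r(\tau)$ requires no further probes.

**Step II: subtracting the window.** Assume that the type is $0$ or $n$. Splitting $m$ Gaussian vectors reveals $E_1,\dots,E_{n-1}$. Then $Z$-probes on a basis of $W$ reveal $S|_W$.

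Let $\nu_1,\dots,\nu_q$ be orthonormal eigenvectors of $S|_W$ for its eigenvalues in $(-\gamma,\gamma)$. Let $q_+$ count its eigenvalues that are at least $\gamma$. Abort if $q>C\gamma nm$, which by Lemma 6.2 has probability at most $0.01$.

An eigenvalue $s$ of $S$ corresponds to the eigenvalue $\lambda\frac{1+s}{1-s}$ of $M$. Hence $\Pi$ fixes the eigenvectors with $s\ge\gamma$ and annihilates those with $s\le-\gamma$. Taking the trace of $\Pi$,
$$\dim E_n=\operatorname{rank}\Pi-q_+-\sum_{i=1}^q\nu_i^\top\Pi\nu_i .$$
By (C.1), the vectors $\mathcal B(\nu_i)$ determine the last sum within $o(1)$, with probability $1-o(1)$. Rounding therefore recovers $\dim E_n$ with probability at least $0.6$ under both types.

**Step III: counting the splits.** The number of splits in the whole procedure is at most
$$N=2t+m+O(\gamma nm\cdot L^2T_1)=O\big(L^7(T_0+T_1)(1+\gamma T_1)\big).$$
The two transcript laws have total variation distance at least $0.2$. The second moment of their likelihood ratio is thus at least $1.16$. Lemma 6.3, with $b\ge d/5$, forces $N\ge d/200$. Since $d=k$, the theorem follows. □
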